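# POLY-SPIDER-EM: variance reduced stochastic Expectation Maximization with optimal complexity exponents

Claude

*Autonomous unpublished manuscript*

**Abstract.** Incremental Expectation Maximization (EM) algorithms fit a latent variable model to $n$ examples without visiting all of them at each iteration. The best known methods, among them Geom-SPIDER-EM, reach an $\epsilon$-approximate stationary point with $O(n+\sqrt n/\epsilon)$ conditional expectations. We observe that their assumptions make the E-step analytic in the natural parameter, and we use this to design Poly-SPIDER-EM. Under the same assumptions, and for a sufficient statistic of fixed dimension, it needs
$$\tilde O\big(n+\min\{n/\sqrt\epsilon,\ \sqrt n/\epsilon\}\big)$$
conditional expectations and $O(1/\epsilon)$ M-steps. These exponents are optimal: for every $\beta>0$, there is a fixed dimension in which no randomized algorithm improves on this bound by a factor $\epsilon^{\beta}$, whatever $n$ is.

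**Index terms.** Expectation Maximization, Large scale learning, Variance reduction, Polynomial control variates, Oracle lower bounds.

## 1. Introduction

Fitting a latent variable model to a large data set is expensive because each example requires an integration over its latent variables. We study this cost for the nonconvex problem
$$\operatorname{Argmin}_{\theta\in\Theta}F(\theta),\qquad F=\frac1n\sum_{i=1}^n\mathcal L_i+\mathsf R, \tag{1}$$
where $\mathsf R$ is a penalty and the losses come from a curved exponential family:
$$\mathcal L_i(\theta)=-\log\int_{\mathsf Z}h_i(z)\exp\big(\langle s_i(z),\phi(\theta)\rangle-\psi(\theta)\big)\,\mu(\mathrm dz),\qquad s_i(z)\in\mathbb R^q. \tag{2}$$

The EM algorithm [2] alternates between $n$ conditional expectations (CE) and one parameter update (M-step). Its incremental versions are compared through the mean numbers $\mathcal K_{\rm CE}$ and $\mathcal K_{\rm Opt}$ of these operations that they need to reach $\epsilon$-approximate stationarity. Fort, Moulines and Wai proved $\mathcal K_{\rm CE}=O(n+\sqrt n/\epsilon)$ and $\mathcal K_{\rm Opt}=O(1/\epsilon)$ for SPIDER-EM [3] and Geom-SPIDER-EM [1].

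Our first contribution is an algorithm, Poly-SPIDER-EM, analyzed under the assumptions of [1]. With one choice of its order parameter, it recovers the dimension-free bounds of [1]. With another, when $n\epsilon\le1$, it achieves
$$\mathcal K_{\rm CE}=O\Big(\frac n{\sqrt\epsilon}\,\log^q\frac e{n\epsilon}\Big),\qquad \mathcal K_{\rm Opt}=O(1/\epsilon). \tag{3}$$
The exponent of $1/\epsilon$ in $\mathcal K_{\rm CE}$ is thus halved. The algorithm accesses the data through ordinary CE evaluations only.

Our second contribution is a lower bound for all randomized algorithms, on models of the form (2) in fixed dimension. It shows that the exponents in (3) are optimal when $n\epsilon\le1$, and that those of [1] are optimal when $n\epsilon\ge1$.

**Notations.** $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ are Euclidean, and matrices carry the operator norm. We write $[n]^\star=\{1,\dots,n\}$, $a\wedge b=\min(a,b)$ and $a\vee b=\max(a,b)$. The symbol $\tilde O$ hides powers of logarithms.

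## 2. Incremental EM in the expectation space

The following assumptions are those of [1].

**A1.** The parameter set $\Theta$ is a convex subset of a Euclidean space, and $\mu$ is a $\sigma$-finite measure on $\mathsf Z$. The functions $\mathsf R,\phi,\psi,s_i$ and $h_i\ge0$ are measurable, and every $\mathcal L_i$ is finite on $\Theta$.

Let $\bar s_i(\theta)$ be the mean of $s_i$ under the posterior law, whose $\mu$-density is proportional to $h_i\exp\langle s_i,\phi(\theta)\rangle$. Put $\bar s=n^{-1}\sum_i\bar s_i$.

**A2.** The means $\bar s_i(\theta)$ exist. For each $s\in\mathbb R^q$, the function $\psi-\langle s,\phi\rangle+\mathsf R$ has exactly one minimizer $\mathsf T(s)$ in $\Theta$.

Define the mean field, the Lyapunov function and the natural parameter by
$$h(s)=\bar s\circ\mathsf T(s)-s,\qquad W=F\circ\mathsf T,\qquad\eta=\phi\circ\mathsf T .$$

**A3.** The functions $\phi,\psi,\mathsf R,F$ are $C^1$ near $\Theta$, with $\nabla F=-\nabla\phi^T\bar s+\nabla\psi+\nabla\mathsf R$ on $\Theta$, and $\mathsf T$ is $C^1$. For all $s\in\mathbb R^q$, the matrix $B(s)=\nabla\eta(s)$ is symmetric with spectrum in $[v_{\min},v_{\max}]\subset(0,\infty)$. On $\mathbb R^q$, the map $\bar s_i\circ\mathsf T$ is $L_i$-Lipschitz and $\nabla W=-Bh$ is $L_{\dot W}$-Lipschitz.

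We take $L_i>0$. As in [1], $W$ is bounded below, and the goal is a random point $\widehat S$ with $\mathbb E\|h(\widehat S)\|^2\le\epsilon$. Fix a positive number $\Delta\ge W(\widehat S_{\rm init})-\inf W$, and set
$$\kappa=v_{\max}/v_{\min},\qquad\lambda_i=L_i/v_{\min},\qquad\lambda=n^{-1}\textstyle\sum_i\lambda_i .$$

The E-step depends on $\theta$ only through $\phi(\theta)$. Indeed,
$$\bar s_i=f_i\circ\phi,\qquad f_i=\nabla A_i,\qquad A_i(u)=\log\int h_i\,e^{\langle s_i,u\rangle}\,\mathrm d\mu .$$
By Lemma 3 below, $\phi$ maps onto $\mathbb R^q$. Every value $f_i(u)$ is therefore a conditional expectation of the model, and counts as one CE. If the E-step routine takes $\theta$ rather than $\phi(\theta)$ as its input, a preimage of $u$ must be computed. This involves no data, and we do not count it.

The known orders of $\mathcal K_{\rm CE}$ are $\epsilon^{-2}$ for Online-EM [5], $n/\epsilon$ for incremental EM [4, 7], $n^{2/3}/\epsilon$ for sEM-vr and FIEM [6, 7], and $\sqrt n/\epsilon$ for the SPIDER versions [1, 3]. Later extensions to composite problems [8] and to difference-of-convex programs [9] keep this last order. For general smooth finite sums in unrestricted dimension, it cannot be improved [10].

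Faster rates are known under stronger hypotheses. Suppose that the summands have Lipschitz derivatives of a fixed order $p$, and that the oracle returns all derivatives up to that order. The complexity is then $\Theta_p(n+n^{1-1/(2p)}\epsilon^{-1/2-1/(2p)})$ in our normalization [11, 12]. For a single function, derivative tensors can be replaced by finite differences at a cost that depends on the dimension [13, 14].

These results do not cover (1)–(2). On the upper side, A1–A3 assume no higher-order smoothness of $F$, $W$ or $\mathsf T$. On the lower side, the hard instances of [10, 12] have growing dimension and use exactly flat gates, whereas $A_i$ is analytic.

## 3. The Poly-SPIDER-EM algorithm

The starting point is that $\nabla f_i$ is a covariance matrix. A bound on it keeps the posterior characteristic function away from zero, and this controls every derivative of $f_i$ (Lemma 4). We therefore approximate the E-step by polynomials in the natural parameter, and keep the M-step exact.

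Fix an order $p\ge1$, and let
$$\mathcal X=\{x\in\mathbb N^q:\ x_1+\dots+x_q\le p-1\},\qquad N_p=|\mathcal X|=\binom{q+p-1}{q}\le p^q\wedge(q+1)^{p-1}.$$
The Lagrange polynomials of total degree $p-1$ for these nodes are
$$l_x(u)=\binom{p-1-\sum_ju_j}{p-1-\sum_jx_j}\prod_{j=1}^q\binom{u_j}{x_j}.$$
For $p\ge2$, fix $\Lambda=\Lambda(p,q)\ge1$ such that $\sum_x\|\nabla l_x(u)\|\le\Lambda(1\vee\|u\|)^{p-2}$ for all $u$. For $p=1$, take $\Lambda=1$. The design parameters are
$$\chi=\frac{\kappa\lambda}{n\epsilon},\qquad a=\begin{cases}\kappa/(9\sqrt\chi),&p=1,\\[2pt] \frac1{11}(1\vee\chi)^{-1/(2p)},&p\ge2,\end{cases}\qquad K=\Big\lceil\frac{128\Delta}{v_{\min}\epsilon}\Big\rceil,$$
$$r_i=\frac a{\sqrt{\lambda_i}},\qquad m_i=\Big\lceil\frac{4r_i}{v_{\max}\sqrt\epsilon}\Big\rceil,\qquad\delta_i=\frac{r_i}{6\Lambda p^p}.$$

> **Algorithm 1: Poly-SPIDER-EM**
>
> 1. Set $\widehat S_0=\widehat S_{\rm init}$.
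> 2. For $k=0,\dots,K-1$:
>    - **M-step.** Compute $\eta_k=\eta(\widehat S_k)$.
>    - **Refresh.** For each $i$ such that $m_i$ divides $k$, set $c_i=0$ and
>    $$P_i(\cdot)=\sum_{x\in\mathcal X}f_i(\eta_k+\delta_ix)\,l_x\big((\cdot-\eta_k)/\delta_i\big).$$
>    - **Correction.** For each other $i$, independently with probability $1/m_i$, add to $c_i$ the vector
>    $$m_i\{(f_i-P_i)(\eta_k)-(f_i-P_i)(\eta_{k-1})\}.$$
>    - **Update.** Set $\widehat S_{k+1}=\widehat S_k+\gamma_kV_k$, where
>    $$V_k=\frac1n\sum_i\{P_i(\eta_k)+c_i\}-\widehat S_k,\qquad\gamma_k=\frac12\wedge\frac{\sqrt\epsilon}{4\|V_k\|}.$$
> 3. Draw $\Xi$ uniformly in $\{0,\dots,K-1\}$ and compute $h(\widehat S_\Xi)$. If $\|h(\widehat S_\Xi)\|^2\le\epsilon$, return $\widehat S_\Xi$. Otherwise go back to line 1.

For $p=1$, the $P_i$ are constants and the estimator is of SARAH/SPIDER type [15, 16]. The control of the step length also comes from [16]. Applying such an estimator to a Taylor residual is due to Zhou and Gu [11]; see also [12], where candidates are checked by a full pass. Approximating a log-partition function in a zero-free region is the principle of Barvinok's method [17]. Our descent inequality uses the convexity of $A_i$, as in the mirror descent analysis of EM [18].

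**Theorem 1.** *Assume A1 to A3, and let $\epsilon>0$ and $p\ge1$. Algorithm 1 stops almost surely, and its output satisfies $\|h(\widehat S)\|^2\le\epsilon$. Moreover $\mathcal K_{\rm Opt}\le2K$, and*
$$\mathcal K_{\rm CE}\le6n+1728\,\frac{\sqrt{\kappa n}\,\lambda\Delta}{\epsilon}\qquad\text{if }p=1, \tag{4}$$
$$\mathcal K_{\rm CE}\le2(N_p+2)\,n\Big(1+352\,\frac{\kappa\sqrt\lambda\,\Delta}{\sqrt\epsilon}\,(1\vee\chi)^{1/(2p)}\Big)\qquad\text{if }p\ge2. \tag{5}$$

The proof is in Section 5. The bounds do not involve $L_{\dot W}$. They are explicit in $p$, so $p$ may grow as $\epsilon$ decreases.

**Complexity for $\epsilon$-approximate stationarity.** With its constants restored, the CE bound of [1] is of order at least $n+\sqrt{\kappa n}\,L\Delta/(v_{\min}\epsilon)$, where $L^2=n^{-1}\sum_iL_i^2$. Since $\lambda\le L/v_{\min}$, the bound (4) is never worse, up to a numerical factor.

Now take $p=2\vee\lceil\log\chi\rceil$. Then $(1\vee\chi)^{1/(2p)}\le\sqrt e$, and (5) gives
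$$\mathcal K_{\rm CE}=O\Big(p^q\,n\big(1+\kappa\sqrt\lambda\,\Delta/\sqrt\epsilon\big)\Big)$$
with a numerical constant. For fixed $q$ and fixed model constants, this is (3). Its ratio to $\sqrt n/\epsilon$ is of order $\sqrt{n\epsilon}\,\log^q(e/(n\epsilon))$, which tends to zero with $n\epsilon$. The better of the two choices of $p$ gives the bound in the abstract.

The dimension may also grow. For $n\epsilon\le1$ and any fixed $p\ge2$, the bound (5) is $O(q^{p-1}n\epsilon^{-1/2}(n\epsilon)^{-1/(2p)})$. Hence $n\epsilon^{-1/2-o(1)}$ evaluations suffice whenever $q=\epsilon^{-o(1)}$.

**Superlinear rate.** Suppose that $W-\inf W\le\tau\|\nabla W\|^2$. This is the Polyak–Łojasiewicz condition under which [1] obtains a linear rate. Put $\epsilon_j=2^{-(3/2)^j}$. Call Algorithm 1 with $p=3$ at the accuracies $\epsilon_0,\epsilon_1,\dots$, starting each call from the previous output.

Call $j+1$ may use $\Delta=\tau v_{\max}^2\epsilon_j$. By (5), it costs $O(n(1+\epsilon_j\epsilon_{j+1}^{-2/3}))=O(n)$ evaluations. For fixed $q$ and fixed model constants, we obtain
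$$\mathcal K_{\rm CE}=O\big(n\log\log(1/\epsilon)\big).$$
This gain concerns CE evaluations only: our bound on the M-steps of this scheme remains polynomial in $1/\epsilon$.

**Scope.** As in [1], these are counts of exact evaluations. Algorithm 1 also stores $nqN_p$ coefficients and evaluates the averaged polynomial at each iteration. We make no claim about running time or numerical conditioning.

## 4. A lower bound

Let $\mathcal M(n,q)$ be the set of models, each with an initial point, that satisfy A1–A3 with
$$v_{\min}=1/3,\qquad v_{\max}=1,\qquad L_i=3,\qquad L_{\dot W}=1,\qquad\Delta=1 .$$
An algorithm is given every element of the model except the functions $h_i$. In particular, M-steps are free. It makes adaptive and possibly random queries $(i,\theta)$, each of which returns the exact values $\mathcal L_i(\theta)$ and $\bar s_i(\theta)$. It may output any point $\widehat S$. Put
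$$\mathcal K_\star=\frac n{\sqrt\epsilon}\wedge\frac{\sqrt n}\epsilon .$$

**Theorem 2.** *For every $\beta\in(0,1)$, there exist $q$ and $\epsilon_0>0$ with the following property. Let $n\ge1$ and $\epsilon\le\epsilon_0$. If an algorithm achieves $\mathbb E\|h(\widehat S)\|^2\le\epsilon$ on every model of $\mathcal M(n,q)$, then its worst-case mean number of queries is at least*
$$\tfrac1{40}\,\big(n\vee\epsilon^\beta\mathcal K_\star\big).$$

Theorem 1 gives $\tilde O(n+\mathcal K_\star)$ on the same class. The exponents therefore match for all $n$, with a change of regime at $n\epsilon=1$. The proof, in Section 6, takes $q$ of order $1/\beta$. It does not determine the exact rate in a given dimension, or the best dependence on $q$.

The proof hides a long path, as in [19, 20]; see [21] for recent fixed-dimension bounds for a single function with Lipschitz gradient. The direction of the path is spread weakly over all examples, an idea used in [10]. Analyticity is an additional obstacle, because an exact answer depends on the whole path. We mask the path with Gaussian noise and bound the information in adaptive linear measurements, in the spirit of [22, 23].

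---

# Supplementary material

## 5. Proof of Theorem 1

Assume A1 to A3 throughout this section.

**Lemma 3.** *The map $\eta$ is a bijection of $\mathbb R^q$. Each $A_i$ is finite, smooth and convex on $\mathbb R^q$, and $\|\nabla^2A_i\|\le\lambda_i$.*

*Proof.* For any $u$, the map $s\mapsto s-(\eta(s)-u)/v_{\max}$ is a contraction by A3. Hence $\eta$ is a bijection. Also $\langle\eta(s)-\eta(s'),s-s'\rangle\ge v_{\min}\|s-s'\|^2$, so $\eta^{-1}$ is $v_{\min}^{-1}$-Lipschitz.

Since $A_i\circ\phi=\psi-\mathcal L_i$ and $\phi$ is onto, $A_i$ is finite everywhere. An everywhere finite log-Laplace transform is smooth. Its gradient and Hessian are the mean and covariance of $s_i$ under the tilted law, so it is convex. Finally, $f_i=(\bar s_i\circ\mathsf T)\circ\eta^{-1}$ is $\lambda_i$-Lipschitz. ∎

**Lemma 4.** *Let $p\ge2$ and $u_0\in\mathbb R^q$. Let $\rho(u)$ be $f_i(u_0+u)$ minus its Taylor polynomial of degree $p-1$ at $u=0$. If $\sqrt{\lambda_i}\|u\|\le1/2$, then*
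$$\|\nabla\rho(u)\|\le12\lambda_i^{(p+1)/2}\|u\|^{p-1},\qquad\|\rho(u)\|\le6\lambda_i^{(p+1)/2}\|u\|^p .$$

*Proof.* The function $M=e^{A_i}$ is an everywhere finite Laplace transform, so it extends to an entire function on $\mathbb C^q$. Take real vectors $u',b$ with $\|b\|<\lambda_i^{-1/2}$. Let $X=s_i-f_i(u')$, under the law tilted by $u'$. By Lemma 3,
$$\varphi:=\mathbb E e^{\mathrm i\langle b,X\rangle}\qquad\text{satisfies}\qquad\operatorname{Re}\varphi\ge1-\tfrac12\mathbb E\langle b,X\rangle^2\ge\tfrac12 .$$
Thus $M(u'+\mathrm ib)=M(u')e^{\mathrm i\langle b,f_i(u')\rangle}\varphi$ does not vanish. It follows that $H=\nabla^2M/M-\nabla M\nabla M^T/M^2$ is a holomorphic extension of $\nabla f_i$ to the tube $\|b\|<\lambda_i^{-1/2}$. Explicitly,
$$H(u'+\mathrm ib)=\frac{\mathbb E[XX^Te^{\mathrm i\langle b,X\rangle}]}{\varphi}-\frac{\mathbb E[Xe^{\mathrm i\langle b,X\rangle}]\,\mathbb E[Xe^{\mathrm i\langle b,X\rangle}]^T}{\varphi^2}.$$
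For real unit vectors $y,y'$, the Cauchy–Schwarz inequality gives $|y^THy'|\le2\lambda_i+4\lambda_i$.

By Cauchy's estimates, the $j$th Taylor coefficient of $\zeta\mapsto y^TH(u_0+\zeta u)y'$ has modulus at most $6\lambda_i(\sqrt{\lambda_i}\|u\|)^j$. The sum of these coefficients over $j\ge p-1$ is $y^T\nabla\rho(u)y'$, which proves the first bound. Integrating along $[0,u]$ gives the second, since $12/p\le6$. ∎

**Lemma 5.** *Let $p\ge2$, and let $P_i$ be the polynomial built by a refresh at the point $u_0$. On the ball of center $u_0$ and radius $r_i$, the function $f_i-P_i$ is $13\lambda_ia^{p-1}$-Lipschitz.*

*Proof.* Interpolation reproduces the Taylor polynomial. Hence
$$(f_i-P_i)(u_0+u)=\rho(u)-\sum_{x\in\mathcal X}\rho(\delta_ix)\,l_x(u/\delta_i).$$
Let $\|u\|\le r_i$. We have $\|\delta_ix\|\le p\delta_i\le r_i$ and $\sqrt{\lambda_i}\,r_i=a\le1/2$, so Lemma 4 applies. The Jacobian of the first term has norm at most $12\lambda_ia^{p-1}$. That of the sum has norm at most
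$$6\lambda_i^{(p+1)/2}(p\delta_i)^p\,\delta_i^{-1}\Lambda(r_i/\delta_i)^{p-2}=\lambda_i^{(p+1)/2}r_i^{p-1}=\lambda_ia^{p-1}.\qquad∎$$

**Proposition 6.** *In one run of line 2, the error $e_k=V_k-h(\widehat S_k)$ satisfies $\mathbb E\|e_k\|^2\le\epsilon/(80\kappa)$ for all $k$.*

*Proof.* Each update moves $\widehat S_k$ by at most $\sqrt\epsilon/4$. It therefore moves $\eta_k$ by at most $\varrho:=v_{\max}\sqrt\epsilon/4$. Since $(m_i-1)\varrho\le r_i$, the iterates stay within distance $r_i$ of the last refresh point of example $i$.

When $m_i$ does not divide $k$, put $D_{i,k}=(f_i-P_i)(\eta_k)-(f_i-P_i)(\eta_{k-1})$. Then
$$\|D_{i,k}\|\le C_p\lambda_ia^{p-1}\varrho,\qquad C_1=1/\kappa,\quad C_p=13\ \ (p\ge2).$$
For $p\ge2$ this is Lemma 5. For $p=1$, the polynomial $P_i$ is constant and A3 gives $\|D_{i,k}\|\le L_i\sqrt\epsilon/4$.

Let $\beta_{i,k}$ be the indicator that example $i$ is corrected at iteration $k$. Since $0\in\mathcal X$, the error of example $i$ vanishes at each of its refreshes. Therefore
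$$e_k=\frac1n\sum_{i=1}^n\ \sum_{m_i\lfloor k/m_i\rfloor<j\le k}(m_i\beta_{i,j}-1)D_{i,j}.$$
The index set is deterministic, and $D_{i,j}$ depends only on draws made before iteration $j$. The factors $m_i\beta_{i,j}-1$ are independent and centered, with variance $m_i-1$. The terms are thus orthogonal in $L^2$, and
$$\mathbb E\|e_k\|^2\le\frac1{n^2}\sum_i(m_i-1)^2\varrho^2\,C_p^2\lambda_i^2a^{2p-2}\le\frac{C_p^2a^{2p}\lambda}n .$$
The choice of $a$ ensures $C_p^2a^{2p}\le1/(80\chi)$, because $9^2\ge80$ and $11^4\ge80\cdot13^2$. ∎

**Proposition 7.** *For $s,v\in\mathbb R^q$ and $\gamma\in[0,1/2]$,*
$$W(s+\gamma v)\le W(s)-\frac{\gamma v_{\min}}4\|v\|^2+\gamma v_{\max}\|v-h(s)\|^2 .$$

*Proof.* Let $A=n^{-1}\sum_iA_i$, so that $\nabla A(\eta(s))=s+h(s)$. By A3, the gradient of $W+A\circ\eta$ at $s$ is $B(s)s$. By convexity,
$$A(\eta(s+\gamma v))-A(\eta(s))\ge\langle s+h(s),\eta(s+\gamma v)-\eta(s)\rangle .$$
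With $B_t=B(s+tv)$ and $e=v-h(s)$, these two facts give
$$W(s+\gamma v)-W(s)\le\int_0^\gamma\langle B_tv,\,tv-h(s)\rangle\,\mathrm dt=\int_0^\gamma\big\{(t-1)\langle B_tv,v\rangle+\langle B_tv,e\rangle\big\}\,\mathrm dt .$$
To conclude, use $t\le1/2$ and $\langle B_tv,e\rangle\le\frac14\langle B_tv,v\rangle+\langle B_te,e\rangle$. ∎

**Proof of Theorem 1.** Sum Proposition 7 over one run and apply Proposition 6:
$$\mathbb E\big[\gamma_\Xi\|V_\Xi\|^2\big]\le\frac{4\Delta}{v_{\min}K}+2\kappa\,\frac\epsilon{80\kappa}\le\frac\epsilon{32}+\frac\epsilon{40}.$$
If $\|V_k\|>\sqrt\epsilon/2$, then $\gamma_k\|V_k\|^2>\epsilon/8$. Markov's inequality gives
$$\mathbb P(\|V_\Xi\|>\sqrt\epsilon/2)\le\tfrac14+\tfrac15,\qquad\mathbb P(\|e_\Xi\|>\sqrt\epsilon/2)\le\tfrac1{20}.$$
So each run passes the test of line 3 with probability at least $1/2$. The runs are independent and identically distributed. The algorithm therefore stops almost surely, and by Wald's identity its mean cost is at most twice that of one run.

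A run uses $K$ M-steps. For example $i$, it uses at most $1+(K-1)/m_i$ refreshes of $N_p$ evaluations each. It also uses at most $2(K-1)/m_i$ evaluations on average for corrections, and one for the test. By Jensen's inequality,
$$\sum_i\frac{K-1}{m_i}\le\frac{128\Delta}{v_{\min}\epsilon}\sum_i\frac{v_{\max}\sqrt{\epsilon\lambda_i}}{4a}\le\frac{32\,n\kappa\sqrt\lambda\,\Delta}{a\sqrt\epsilon}.$$
Hence $\mathcal K_{\rm CE}\le2(N_p+2)\,n\big(1+32\kappa\sqrt\lambda\,\Delta/(a\sqrt\epsilon)\big)$. Substituting the value of $a$ gives (4) and (5). ∎

## 6. Proof of Theorem 2

The notation introduced here is local to this section. Fix an integer $d\ge100$ and put $q=2d+1$. The letter $C$ denotes constants that depend only on $d$, and $\ell$ is an integer that is large enough in terms of $d$. The construction uses an integer $J$ and a number $\alpha$ such that
$$J\ge2,\qquad\alpha\ge\ell^{-d/24},\qquad\alpha^2n\le1,\qquad\alpha J\ell^5\le1. \tag{6}$$
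In particular, $n$, $J$ and $1/\alpha$ are at most $\ell^C$.

**A random tube.** Draw $\omega_1,\dots,\omega_J$ independently and uniformly from $\{0,1/\ell,\dots,(\ell-1)/\ell\}^d$. Set
$$\omega_{-1}=\omega_0=\omega_{J+1}=0,\qquad w=1/(3\ell),\qquad t_k=\ell^4+k(d+1).$$
Write points of $\mathbb R^q$ as $x=(t,y)$, with $y=(y^0,y^1)\in\mathbb R^d\times\mathbb R^d$. For $0\le k\le J$, *stage $k$* is the interval $[t_k,t_{k+1})$. During this stage, we call $y^{k\bmod2}$ the *key block* and the other block the *free block*.

We define a center $c(t)\in[0,1)^{2d}$ and half-widths $w_1(t),\dots,w_{2d}(t)$ as follows.

- Before $t_0$, the center is $0$ and all half-widths equal $w$.
- In stage $k$, the key block has center $\omega_k$ and half-widths $w$.
- In stage $k$, the $j$th free coordinate has half-width $w$ until time $t_k+j-1$. Its half-width then grows linearly, reaches $3$ at time $t_k+j$, and stays there until the stage ends.
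- The center of the free block is $\omega_{k-1}$ on $[t_k,t_k+d]$. It moves linearly to $\omega_{k+1}$ on $[t_k+d,t_{k+1}]$.
- After $t_{J+1}$, the center is constant.

Every coordinate of $c$ is $1$-Lipschitz. The tube is
$$\mathcal T=\{(t,y):\ -2\le t<t_{J+1},\ \ \|y\|_\infty\le2,\ \ |y_j-c_j(t)|\le w_j(t)\text{ for all }j\}.$$
A constraint with half-width $3$ is void. Hence the part of $\mathcal T$ in stage $k$ depends only on $(\omega_{k-1},\omega_k)$. For $-2\le t<t_{J+1}$, the section of $\mathcal T$ is a box $\prod_j[b_j^-(t),b_j^+(t)]$, and
$$[b_j^-,b_j^+]\supseteq[c_j-w,c_j+w],\qquad t\mapsto\pm b_j^\pm(t)-3t\ \text{ is nonincreasing}. \tag{7}$$
Thus sections widen at bounded speed but may shrink abruptly. Define
$$U_1=4(t+2)\mathbf 1_{\mathcal T},\qquad U_2=\big(18d-\|y-c(t)\|^2\big)\mathbf 1_{\mathcal T},\qquad R_0(x)=\sqrt{1+\|x\|^2},$$
$$E=\{x:\ \|y^{J\bmod2}-\omega_J\|_\infty\le w\}.$$
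We have $0\le U_1\le C\ell^4J$ and $0\le U_2\le C$. The function $U_1$ is large, but in stage $k$ it does not depend on $\omega_{k+1}$. The function $U_2$ points to $\omega_{k+1}$, but it is bounded.

**Lemma 8.** *Let $U=\pi_1U_1+\pi_2U_2$ with $\pi_1,\pi_2\in[1/2,2]$. Let $x\notin E$, and let $\mathcal B$ be the closed ball of center $x$ and radius $\ell^{-3}$. There are a unit vector $v$ and a number $\gamma\in\{0,3/2\}$ such that $\gamma-\langle\nabla R_0(x),v\rangle\ge\ell^{-7}$ and*
$$U(x'+uv)-U(x')\ge\gamma u\qquad\text{whenever }u\ge0\text{ and }x',\,x'+uv\in\mathcal B .$$

*Proof.* Write $x=(t,y)$. There are four cases.

(i) Suppose $\|y\|_\infty>3$. Then $U=0$ on $\mathcal B$. Take $v=-x/\|x\|$ and $\gamma=0$.

(ii) Suppose $\|y\|_\infty\le3$ and $t\le-1$. On $\mathcal B$, the function $U$ is nondecreasing in time. Also $-\partial_tR_0(x)\ge1/C$. Take $v=(1,0)$ and $\gamma=0$.

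(iii) Suppose $t>-1$ and $\|y-c(t)\|_\infty\le w/2$. Since $x\notin E$, we have $t<t_J$. Every $(t',y')\in\mathcal B$ satisfies $\|y'-c(t')\|_\infty\le w$, so $\mathcal B\subset\mathcal T$. On $\mathcal B$, the function $U$ is Lipschitz and its time derivative is at least $2-Cw\ge3/2$ wherever it exists. Take $v=(1,0)$ and $\gamma=3/2$, and use $\|\nabla R_0\|\le1$.

(iv) Suppose $t>-1$, $\|y\|_\infty\le3$ and $\|y-c(t)\|_\infty>w/2$. Take $\gamma=0$ and $v=\tilde v/\|\tilde v\|$, where
$$\tilde v=\big(-1,\ \ell^3(c(t)-y)\big).$$

We first show that moving along $\tilde v$ within $\mathcal B$ never leaves $\mathcal T$. Let $(t',y')\in\mathcal T\cap\mathcal B$ and $(t'',y'')=(t',y')+u\tilde v\in\mathcal B$, with $u\ge0$. Then $-2\le t''<t_{J+1}$. If $y_j-c_j(t)\ge w/2$, then (7) gives
$$y_j''\le y_j'-3u\le b_j^+(t')-3u\le b_j^+(t'').$$
Otherwise $y''_j\le c_j(t'')+w/2+2\ell^{-3}\le b_j^+(t'')$. The lower endpoints are treated symmetrically.

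Since $U\ge0$ and $U$ vanishes outside $\mathcal T$, it suffices to show that $4\pi_1(t'+2)-\pi_2\|y'-c(t')\|^2$ increases along $\tilde v$ in $\mathcal B$. There, $y'-c(t')$ is within $C\ell^{-3}$ of $y-c(t)$. The derivative along $\tilde v$ is therefore at least
$$2\pi_2\ell^3\|y-c(t)\|^2-C\ge\ell/36-C>0 .$$

Finally,
$$-\langle\nabla R_0(x),\tilde v\rangle=\frac{t+\ell^3\langle y,y-c(t)\rangle}{R_0(x)} .$$
If $t\le\ell^4$, then $c(t)=0$ and this is at least $(\ell/36-1)/(2\ell^4)$. If $t>\ell^4$, it is at least $(t-C\ell^3)/(t+C)\ge1/2$. Dividing by $\|\tilde v\|\le C\ell^3$ gives the claim. ∎

**A random model.** For each integer $\iota\in[-2,t_{J+1})$, list the distinct sets $D=\mathcal T\cap\{\iota\le t<\iota+1\}$ that arise as $\omega$ varies. A point lies in at most $\ell$ of these sets. Indeed, since $2w<1/\ell$, the point determines the center of every coordinate whose half-width is $w$ throughout the interval. At most one coordinate is widening, and the remaining ones are unconstrained.

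Let $\Phi$ be the vector of all products of an indicator $\mathbf 1_D$ with a monomial of degree at most $2$ in $(t-\iota,y)$. It does not depend on $\omega$, it has at most $\ell^C$ entries, and $\|\Phi(x)\|_1\le C\ell$. Expanding $U_j$ on each unit time interval gives
$$U_j=\langle u_j,\Phi\rangle,\qquad j=1,2,$$
where $u_j$ is supported on the entries attached to the actual tube.

Draw standard Gaussian vectors $\xi_{i,j}$, for $i\in[n]^\star$ and $j=1,2$, independently of each other and of $\omega$. Let $\bar\xi_{i,j}$ be obtained by clipping each entry to $[-\ell,\ell]$. Put
$$\sigma_1=\alpha\ell^{-16},\qquad\sigma_2=\sqrt n\,\sigma_1,\qquad\nu_{i,j}=\sigma_j\langle\bar\xi_{i,j},\Phi\rangle,\qquad g_{i,j}=1+\alpha U_j+\nu_{i,j}.$$
By (6), we have $\sigma_2\le\ell^{-16}$, $|\nu_{i,j}|\le C\ell^2\sigma_j$ and $|g_{i,j}-1|\le C/\ell$.

For a bounded function $g$, write $\tilde g(\theta)=\mathbb E\,g(\ell^{-4}(\theta+Z))$, where the expectation is over $Z\sim\mathcal N(0,I_q)$ only. Differentiating the Gaussian density shows that the derivatives of $\tilde g$ of order at most $3$ are bounded by $C\|g\|_\infty$, and that
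$$\nabla\tilde g(\theta)=\mathbb E\big[Z\,g(\ell^{-4}(\theta+Z))\big]. \tag{8}$$

Take $\Theta=\mathbb R^q$, and let $\mu$ be the standard Gaussian law on $\mathsf Z=\mathbb R^q\times\mathbb R^q$. Set
$$s_i(z)=z_1+z_2,\qquad\phi(\theta)=\theta,\qquad\psi(\theta)=\|\theta\|^2,\qquad h_i(z)=g_{i,1}(\ell^{-4}z_1)\,g_{i,2}(\ell^{-4}z_2),$$
$$\mathsf R(\theta)=\alpha R_0(\ell^{-4}\theta)+Q(\theta),\qquad Q(\theta)=\mathbb E_\xi\log\big(1+\tilde\nu_{1,2}(\theta)\big),\qquad\widehat S_{\rm init}=\nabla\mathsf R(0).$$
Only the $h_i$ are random. The term $Q$ cancels the bias that the logarithm creates from the larger noise. Completing the square gives
$$\mathcal L_i=-\log\tilde g_{i,1}-\log\tilde g_{i,2},\qquad\bar s_i(\theta)=2\theta-\nabla\mathcal L_i(\theta).$$

The derivatives of $\mathcal L_i$ and $\mathsf R$ of orders $1$ to $3$ are bounded by $C/\ell$. Hence $\psi+\mathsf R$ is strongly convex, and $\mathsf T$ is the inverse of $\theta\mapsto2\theta+\nabla\mathsf R(\theta)$. Moreover,
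$$B=(2I+\nabla^2\mathsf R\circ\mathsf T)^{-1},\qquad h=-\nabla F\circ\mathsf T,\qquad\mathsf T(\widehat S_{\rm init})=0 .$$
In particular, $B-I/2$ and $h$ are bounded by $C/\ell$ and are $C/\ell$-Lipschitz. So A1–A3 hold with the constants $v_{\min},v_{\max},L_i,L_{\dot W}$ of $\mathcal M(n,q)$.

**Proposition 9.** *With probability at least $0.99$, we have $F(0)-\inf F\le\alpha J\ell^5$, and*
$$\|\nabla F(\theta)\|>\alpha\ell^{-12}\qquad\text{for all }\theta\text{ such that }\ell^{-4}\theta\notin E .$$

*Proof.* Let $G=n^{-1}\sum_i\log(1+\tilde\nu_{i,2})-Q$. We first show that, with probability at least $0.99$,
$$\sup_\theta\big(|G(\theta)|+\|\nabla G(\theta)\|\big)\le C\alpha\ell^{-13}. \tag{9}$$
The summands are independent with mean $Q$. They and their first two derivatives are bounded by $C\ell^2\sigma_2=C\alpha\sqrt n\,\ell^{-14}$. By Hoeffding's inequality, the bound in (9) fails at a given point with probability at most $Ce^{-\ell^2/2}$.

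Apply this on an $n^{-1/2}$-net of the ball of radius $\ell^4(t_{J+1}+C)$, which can be chosen with at most $\ell^C$ points. The derivative bounds extend the estimate to the whole ball. Outside the ball, $\Phi(\ell^{-4}(\theta+Z))$ vanishes unless $\|Z\|\ge\ell^4$. There, $\tilde\nu_{i,2}$ and its gradient are at most $e^{-\ell}\le\alpha\ell^{-13}$ for every value of $\xi$. This proves (9).

Assume now that (9) holds, and write $x=\ell^{-4}\theta$. We have
$$F=\alpha R_0(x)-G-\frac1n\sum_i\log\tilde g_{i,1}-\frac1n\sum_i\log\frac{\tilde g_{i,2}}{1+\tilde\nu_{i,2}} .$$
The last three terms are bounded by $C\alpha\ell^4J$, and $R_0$ is minimal at $0$. This gives the first claim.

Fix $\theta$ with $x\notin E$. Define the numbers $\pi_j=n^{-1}\sum_i1/\tilde g_{i,j}(\theta)\in[1/2,2]$, and let $U=\pi_1U_1+\pi_2U_2$. At this point $\theta$,
$$-\nabla F=\alpha\big(\nabla\tilde U-\ell^{-4}\nabla R_0(x)\big)+\nabla G+\frac1n\sum_i\Big(\frac{\nabla\tilde\nu_{i,1}}{\tilde g_{i,1}}-\frac{\alpha\tilde U_2\,\nabla\tilde\nu_{i,2}}{\tilde g_{i,2}(1+\tilde\nu_{i,2})}\Big).$$
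The last average has norm at most $C\alpha\ell^{-14}$.

Take $v$ and $\gamma$ from Lemma 8. Let $Z'=Z-2\langle Z,v\rangle v$, which has the same law and the same norm as $Z$. By (8),
$$\langle\nabla\tilde U(\theta),v\rangle=\tfrac12\,\mathbb E\Big[\langle Z,v\rangle\big\{U(x+\ell^{-4}Z)-U(x+\ell^{-4}Z')\big\}\Big].$$
When $\|Z\|\le\ell$, Lemma 8 shows that the integrand is at least $2\gamma\ell^{-4}\langle Z,v\rangle^2$. Since $\|U\|_\infty\le\ell^C$, Gaussian tail bounds give $\langle\nabla\tilde U(\theta),v\rangle\ge\gamma\ell^{-4}-e^{-\ell}$. Therefore
$$-\langle\nabla F(\theta),v\rangle\ge\alpha\big(\ell^{-11}-e^{-\ell}-C\ell^{-13}\big)>\alpha\ell^{-12}.\qquad∎$$

**Proposition 10.** *If an algorithm makes at most $nJ\ell^{-34}$ queries to the random model, then $\mathbb P(\ell^{-4}\mathsf T(\widehat S)\in E)\le0.01$.*

*Proof.* By conditioning on its random seed, we may take the algorithm to be deterministic.

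*Step 1: reduction to linear measurements.* Put
$$m=(\alpha u_1/\sigma_1,\ \alpha u_2/\sigma_2),\qquad Y_i=(Y_{i,1},Y_{i,2})=m+(\xi_{i,1},\xi_{i,2}).$$
Except with probability $\ell^Ce^{-\ell^2/2}$, no entry of any $\xi_{i,j}$ is clipped. In that case $\tilde g_{i,j}=1+\sigma_j\langle Y_{i,j},\tilde\Phi\rangle$. The answer to a query $(i,\theta)$ is then a known function of $2(q+1)$ known linear forms of $Y_i$. It suffices to study the algorithm run on these linear forms, with an arbitrary output if an answer is undefined.

Orthonormalize each new form against those already used for the same $i$. If it lies in their span, replace it by a dummy measurement of independent noise. By Gaussian conditioning, the algorithm can then be simulated from successive observations
$$\langle e_r,m\rangle+\zeta_r,\qquad\|e_r\|\le1 .$$
Here $e_r$ is determined by the earlier observations, and $\zeta_r$ is standard normal conditionally on them and on $\omega$.

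Let $n_0=\lceil n\ell^{-33}\rceil$. There are at most $2(q+1)nJ\ell^{-34}\le(J-1)n_0$ measurements. Pad them to this number, and split them into phases $k=0,\dots,J-2$ of length $n_0$. Let $\mathbb P$ be the joint law of $\omega$ and the observations.

*Step 2: structure of $m$.* Split $m$ by stages:
$$m=m_{-1}+\sum_{k=0}^J(m_k'+m_k'').$$
The vector $m_{-1}$ corresponds to $t<t_0$ and is deterministic. The vector $m'_k$ comes from $U_1$ and depends only on $(\omega_{k-1},\omega_k)$. The vector $m''_k$ comes from $U_2$ and depends only on $(\omega_{k-1},\omega_k,\omega_{k+1})$.

Let $I_k(o)$ be the set of entries whose set $D$ lies in stage $k$ and has key center $o$. These sets are pairwise disjoint as $(k,o)$ varies. Both $m_k'$ and $m_k''$ are supported in $I_k(\omega_k)$.

In each stage, $u_1$ and $u_2$ have at most $C$ nonzero entries, bounded by $C\ell^4J$ and by $C$ respectively. With (6), this gives
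$$\|m_k''\|^2\le C\ell^{32}/n,\qquad\|m-m_{-1}\|^2\le C\ell^{40}J^3\le\ell^{26}\alpha^{-3}. \tag{10}$$

*Step 3: a truncated experiment.* Let $\mathbb Q$ be the law obtained when, during each phase $k$, the vector $m$ is replaced by
$$m^{(k)}=m_{-1}+\sum_{j=0}^k(m'_j+m''_j).$$
Under $\mathbb Q$, the observations are independent of $\omega_J$. The map $\mathsf T$ is deterministic, and different values of $\omega_J$ give disjoint sets $E$. Hence
$$\mathbb Q(\ell^{-4}\mathsf T(\widehat S)\in E)\le\ell^{-d}. \tag{11}$$

For a measurement $r$ in phase $k$, let $X_r\in[0,1]$ be the squared norm of the restriction of $e_r$ to $\bigcup_{j>k}I_j(\omega_j)$. Let $\mathbb Q_k$ be defined like $\mathbb Q$, except that $m_k''$ is also removed during phase $k$. Under $\mathbb Q_k$, the vector $e_r$ is independent of $(\omega_j)_{j>k}$. Since the sets $I_j(o)$ are disjoint,
$$\mathbb E_{\mathbb Q_k}X_r^2\le\mathbb E_{\mathbb Q_k}X_r\le\ell^{-d}.$$

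Restrict both laws to $\omega$ and the observations before $r$. The density of $\mathbb Q$ with respect to $\mathbb Q_k$ is then
$$\Gamma=\exp\sum_{r'}\big(\vartheta_{r'}\zeta_{r'}-\vartheta_{r'}^2/2\big),\qquad\vartheta_{r'}=\langle e_{r'},m_k''\rangle .$$
The sum runs over the earlier measurements of phase $k$, and the $\zeta_{r'}$ are the noises under $\mathbb Q_k$. There are at most $n_0-1\le n\ell^{-33}$ terms, so $\sum\vartheta_{r'}^2\le C/\ell$ by (10).

The variable $\exp\sum(2\vartheta_{r'}\zeta_{r'}-2\vartheta_{r'}^2)$ has mean one under $\mathbb Q_k$. Hence $\mathbb E_{\mathbb Q_k}\Gamma^2\le e^{C/\ell}\le4$. The Cauchy–Schwarz inequality now yields
$$\mathbb E_{\mathbb Q}X_r\le2\ell^{-d/2}.$$

*Step 4: comparison.* By (6), the number of measurements is at most $nJ\le\alpha^{-3}\ell^{-5}$. The chain rule for relative entropy, together with (10), gives
$$\mathrm{KL}(\mathbb Q\|\mathbb P)=\frac12\sum_k\sum_{r\text{ in phase }k}\mathbb E_{\mathbb Q}\langle e_r,m-m^{(k)}\rangle^2\le\frac{\ell^{26}}{2\alpha^3}\sum_r\mathbb E_{\mathbb Q}X_r\le\alpha^{-6}\ell^{21-d/2}.$$
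By (6) and $d\ge100$, this is at most $\ell^{21-d/4}\le1/\ell$. By Pinsker's inequality, (11) and Step 1, the probability in the statement is at most
$$\ell^{-d}+\ell^{-1/2}+\ell^Ce^{-\ell^2/2}\le0.01.\qquad∎$$

**Proof of Theorem 2.** Take $d=\lceil1600/\beta\rceil$ and $\ell=\lceil\epsilon^{-24/d}\rceil$. Choose $\epsilon_0\le1/40$ so small that, for all $\epsilon\le\epsilon_0$, the integer $\ell$ is large enough and $\ell^{64}\le\epsilon^{-\beta}$. Let $\mathcal K$ be the worst-case mean number of queries of the algorithm.

*The term $n$.* Take $\Theta=\mathsf Z=\mathbb R^q$ with Lebesgue measure, and
$$s_i(z)=z,\qquad\phi(\theta)=\theta,\qquad\psi(\theta)=\|\theta\|^2/2,\qquad\mathsf R=0,\qquad\widehat S_{\rm init}=0.$$
Fix a unit vector $v$, and let $h_i$ be the density of $\mathcal N(b_i,I/2)$. All the $b_i$ vanish except one, which equals $\pm nv/2$; its index and its sign are uniform. Then $h(s)=(\pm v-s)/2$, the initial gap is $1/4$, and the model belongs to $\mathcal M(n,q)$.

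Any point with $\|h\|<1/2$ reveals the sign. By Markov's inequality, the algorithm stopped after $10\mathcal K$ queries finds the sign with probability at least $0.8$. Until the special index is queried, the answers are those of the model with all $b_i=0$. The success probability is thus at most $1/2+10\mathcal K/n$, and so $\mathcal K\ge n/40$. This proves the theorem when $\mathcal K_\star<n\ell^{64}$.

*The term $\epsilon^\beta\mathcal K_\star$.* Assume $\mathcal K_\star\ge n\ell^{64}$, which implies $n^{-1/2}\ge2\epsilon$. Put
$$\rho=2\sqrt\epsilon\,\ell^{12},\qquad M=\lceil n\rho^2\rceil,\qquad\alpha=\rho/\sqrt M,\qquad J=\lfloor1/(M\alpha\ell^5)\rfloor .$$
Since $n\rho^2\le M\le2(1\vee n\rho^2)$, we have
$$\alpha^2n\le1,\qquad\alpha\ge\frac{\rho\wedge n^{-1/2}}{\sqrt2}\ge\epsilon\ge\ell^{-d/24},\qquad M\alpha\le\frac{6\ell^{24}n}{\mathcal K_\star}.$$
Hence $J\ge\mathcal K_\star/(n\ell^{30})\ge2$, and (6) holds.

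We now replicate the random model $M$ times. On $\mathsf Z^M$ with the measure $\mu^{\otimes M}$, use the weights $\prod_{r=1}^Mh_i(z^{(r)})$ and the statistics $M^{-1/2}\sum_{r=1}^Ms_i(z^{(r)})$. Keep $\phi$ and $\psi$, use the penalty $M\mathsf R(\theta/\sqrt M)$, and start from $\sqrt M\,\widehat S_{\rm init}$. The new losses, Lyapunov function and mean field are
$$M\mathcal L_i(\theta/\sqrt M),\qquad MW(s/\sqrt M),\qquad\sqrt M\,h(s/\sqrt M).$$
The maps $\bar s_i$ and $\mathsf T$ are rescaled in the same way as $h$. So the dimension $q$ and the constants of A3 are unchanged, and one query to the new model amounts to one query to the old one.

Suppose that $4\mathcal K\le nJ\ell^{-34}$, and stop the algorithm after $4\mathcal K$ queries. By Propositions 9 and 10, with probability at least $0.98$ both of the following hold:

- the initial gap of the new model is at most $M\alpha J\ell^5\le1$, so this model belongs to $\mathcal M(n,q)$;
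- its mean field at the output has norm greater than $\sqrt M\alpha\ell^{-12}=2\sqrt\epsilon$.

On each model of $\mathcal M(n,q)$, however, Markov's inequality shows that the second event has probability at most $1/4+1/4$. This is a contradiction. Therefore
$$\mathcal K>\tfrac14\,nJ\ell^{-34}\ge\tfrac14\,\ell^{-64}\mathcal K_\star\ge\tfrac14\,\epsilon^\beta\mathcal K_\star .\qquad∎$$
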